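# Distributed Convolution Kernels with Normalized Error and Polylogarithmic Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Zanzotto and Dell'Arciprete approximate a convolution kernel $K$ on discrete sets by dot products of recursively composed vectors. Their error bound is a product of $\ell_1$ norms, and their failure bound grows with the number of substructures. Both losses can be exponential. Recursive linear sketches avoid such losses, but their width grows linearly with the size of the substructures. We give a nonlinear composition of polylogarithmic width. For every convolution kernel on discrete sets, it produces vectors of dimension $O(\varepsilon^{-2}\log(1/\delta))$ in time nearly linear in the size of the unfolded recursion, with an error scale never larger than the original one. When only the outermost decomposition is ambiguous, the error is $\varepsilon\sqrt{K(x,x)K(y,y)}$. In particular, for the Collins–Duffy kernel with any decay factor, a tree with $n$ nodes and height $h$ is encoded with this normalized error in time $\tilde O(nh)$.

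## 1. Introduction

Convolution kernels (Haussler, 1999) compare structured objects through the substructures they share. An object may have exponentially many substructures, so its feature vector $\phi(x)$ cannot be written down. A linear learning machine needs a short substitute, ideally one computed from each object alone.

Three families of methods address this need.

1. *Evaluating the kernel.* One computes the Gram matrix or some of its columns (Collins & Duffy, 2001; Croce et al., 2017). For trees with $n$ nodes, each evaluation can take $n^2$ operations.
2. *Composing vectors with a fixed operation.* Distributed convolution structures (Zanzotto & Dell'Arciprete, 2012, n.d.) replace the products in the kernel recursion by shuffled circular convolutions.
3. *Sketching tensor products recursively.* Each product is followed by an independent linear projection (Ahle et al., 2020; Heddes et al., 2026; Cazeaux et al., 2026).

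The second family is fast, but its guarantee is weak. Theorem 1 of Zanzotto and Dell'Arciprete (n.d.) states that

$$\mathbb P\Big(|\langle D(x),D(y)\rangle-K(x,y)|<\varepsilon\,\|\phi(x)\|_1\|\phi(y)\|_1\Big)>1-|S(x)||S(y)|\,\theta. \tag{1}$$

Here $S(x)$ is the set of substructures of $x$. The number $\theta$ is the probability that two composed vectors fail to be nearly orthonormal, which that paper studies experimentally. Take the tree kernel with decay $\lambda$ and a root with $n$ children, each above one leaf. Then $|S(t)|\ge2^n$ and $\|\phi(t)\|_1^2\ge\lambda(1+\sqrt\lambda)^{2n}$, whereas $K(t,t)\le\lambda(1+\lambda)^n+\lambda n^2$.

The third family has the right error scale, but it is slow on large substructures. Its guarantees require a width, that is, a number of coordinates per intermediate vector, proportional to the number of tensor factors. In the example, almost all of $K(t,t)$ comes from fragments of size $\Theta(n)$, for every fixed $\lambda>0$. The cost is then quadratic again.

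In this paper we reduce the width to a polylogarithm. After each projection, we restore the norm exactly by appending a sparse vector, called a tag, which only similar inputs can share. Theorem 1 below replaces (1) by

$$\mathbb P\Big(|\langle D(x),D(y)\rangle-K(x,y)|\le\varepsilon\,\nu(x)\nu(y)\Big)\ge1-\delta,\qquad \sqrt{K(x,x)}\le\nu(x)\le\|\phi(x)\|_1 .$$

The output dimension is $O(\varepsilon^{-2}\log(1/\delta))$, and the time is nearly linear in the size of the unfolded recursion. For the tree kernel, $\nu(t)=\sqrt{K(t,t)}$ and the time is $\tilde O(nh)$, where $\tilde O$ hides a polynomial in $\varepsilon^{-1}\log(n/\delta)$. To our knowledge, this is the first subquadratic encoding with normalized error for this kernel, even for trees of constant height. The result is asymptotic, since the hidden polynomial has a large degree.

Section 2 presents the method and proves the theorem. Section 3 applies it to tree kernels. Section 4 compares complexities. Section 5 discusses related work and limits.

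## 2. The Method: Padded Distributed Structures

We proceed in two steps. Section 2.1 rewrites feature vectors as nonnegative sums of shallow circuits. Section 2.2 compresses these sums.

Throughout, $\|\cdot\|$ is the Euclidean norm on vectors, and $C,c$ are positive absolute constants. We count real operations, including square roots and floors. A *sign matrix with $d'$ rows* has independent uniform entries $\pm1/\sqrt{d'}$ and countably many columns. A column is drawn when first needed and kept in a dictionary shared by all objects. Appendix A lists the symbols. Appendix B states the three standard inequalities (B1)–(B3) that we use.

### 2.1 Preliminaries and Circuit Formulation

#### 2.1.1 Structured Objects

A nonterminal object $x$ has a finite family $R(x)$ of decompositions into parts. Each part is a terminal or another object, and the recursion is finite. Each part carries its own decomposition rule, so different parts may use different kernels.

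The *signature* $\sigma(\bar x)$ of a decomposition $\bar x$ lists its parts, with every nonterminal part replaced by a placeholder. Its *weight* $c(\bar x)\ge0$ is the product of the weights of its terminal parts. Arbitrary nonnegative weights are also allowed. Writing $x_1,x_2,\dots$ for the nonterminal parts, a convolution kernel on discrete sets is

$$K(x,y)=\sum_{\substack{\bar x\in R(x),\ \bar y\in R(y)\\ \sigma(\bar x)=\sigma(\bar y)}}c(\bar x)c(\bar y)\prod_iK(x_i,y_i).$$

This is Definition 1 of Zanzotto and Dell'Arciprete (n.d.), because pairs with different signatures contribute zero there. A terminal given as input is treated as an object with one decomposition and a reserved signature.

By induction, $K(x,y)=\langle\phi(x),\phi(y)\rangle$, where

$$\phi(x)=\sum_{\bar x\in R(x)}\phi(\bar x),\qquad \phi(\bar x)=c(\bar x)\,e_{\sigma(\bar x)}\otimes\bigotimes_i\phi(x_i).$$

The coordinates are the *substructures*, which are trees labeled by signatures. We discard decompositions with $\phi(\bar x)=0$. The *size* $s(x)$ is the number of objects and decompositions in the unfolded recursion, counted with repetition.

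#### 2.1.2 Deterministic Objects and the Error Scale

**Definition 1** *An object is deterministic if its decompositions have distinct signatures and all their nonterminal parts are deterministic. For any object, set*

$$N(\bar x)=c(\bar x)\prod_iN(x_i),\qquad N(x)^2=\sum_\sigma\Big(\sum_{\sigma(\bar x)=\sigma}N(\bar x)\Big)^2,$$

$$\nu(x)^2=K(x,x)+\sum_{\bar x\in R(x)}\big(N(\bar x)^2-\|\phi(\bar x)\|^2\big).$$

**Lemma 1** *We have $\|\phi(x)\|\le\nu(x)\le\|\phi(x)\|_1$. If all nonterminal parts of $x$ are deterministic, then $\nu(x)=\|\phi(x)\|$. For every integer $J\ge1$, one can sample in time $O(Js(x))$ a family of deterministic objects, each of size $O(s(x))$ and of total size $O(Js(x))$, whose feature vectors have a sum $X$ satisfying*

$$\mathbb E\|X-\phi(x)\|^2\le\nu(x)^2/J.$$

**Proof:** By induction, the triangle inequality and nonnegativity give $\|\phi\|\le N\le\|\phi\|_1$, with $N=\|\phi\|$ on deterministic objects. Moreover,

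$$\nu(x)^2=\sum_{\bar x\ne\bar x'}\langle\phi(\bar x),\phi(\bar x')\rangle+\sum_{\bar x}N(\bar x)^2\le\Big(\sum_{\bar x}\|\phi(\bar x)\|_1\Big)^2=\|\phi(x)\|_1^2.$$

This proves the statements about $\nu$.

To make a part deterministic, keep one decomposition of each signature, chosen with probability proportional to its value of $N$. Divide its weight by that probability, and recurse independently on its parts. By induction, the resulting feature vector has mean $\phi$ and norm exactly $N$.

Regard each $\bar x\in R(x)$ as an object with a single decomposition. Sample it $J$ times in this way and divide the top weights by $J$. Independence gives

$$\mathbb E\|X-\phi(x)\|^2=\frac1J\sum_{\bar x}\big(N(\bar x)^2-\|\phi(\bar x)\|^2\big).\qquad\square$$

#### 2.1.3 Deterministic Objects as Shallow Circuits

Separately encoded objects must use the same random matrices in corresponding places. We therefore fix a layout before seeing any object.

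**Definition 2** *A scheme is a countable set of types with levels in $\{0,\dots,L\}$. Level $0$ contains only the trivial type. Every other type has a countable set of labels, and each label specifies two child types of lower level. The descendants of these two children, themselves included, have no nontrivial type in common.*

*A circuit is a finite set of gates, each with a type. The trivial gate has value $1$. Any other gate $g$ uses finitely many labels $\alpha$ of its type. For each, it has a coefficient $a_{g,\alpha}>0$ and child gates $g_{\alpha0},g_{\alpha1}$ of the specified types. We require $\sum_\alpha a_{g,\alpha}^2=1$. The value of $g$ is the unit vector*

$$\psi_g=\bigoplus_\alpha a_{g,\alpha}\,\psi_{g_{\alpha0}}\otimes\psi_{g_{\alpha1}}.$$

*The size of the circuit is its number of gates and coefficients.*

For gates of the same type, let $k(g,g')=\langle\psi_g,\psi_{g'}\rangle\in[0,1]$ and $\pi_\alpha=a_{g,\alpha}a_{g',\alpha}$. Summing over the labels used by both gates,

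$$k(g,g')=\sum_\alpha\pi_\alpha\,k(g_{\alpha0},g'_{\alpha0})\,k(g_{\alpha1},g'_{\alpha1}),\qquad\sum_\alpha\pi_\alpha\le1. \tag{2}$$

The next lemma combines two classical tools for depth reduction: Strahler numbers (see Esparza et al., 2014) and repeated doubling.

**Lemma 2** *For every $S\ge2$ there is a scheme with $L=O(\log^2S)$ and a distinguished type with the following property. From a deterministic object $x$ with $s(x)\le S$, one can build, in time $O(s(x)\log^2S)$, a circuit of size $O(s(x)\log^2S)$ with a gate $g$ of that type such that $\phi(x)=\|\phi(x)\|\psi_g$. The identification of coordinates does not depend on $x$.*

**Proof:** Encode each list of nonterminal parts as nested pairs, using two reserved signatures of weight one. This recodes substructures injectively and multiplies sizes by a constant. Every signature now has zero or two placeholders. Choose $b=O(\log S)$ such that $2^b$ exceeds the new size bound.

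An *address* is a word of letters $(\sigma,i)$, with $\sigma$ binary and $i\in\{0,1\}$. A deterministic object has at most one part at each address $v$. Let $\phi_v$ be the feature vector of that part, and let $c_{v,\sigma}$ be the weight of its decomposition with signature $\sigma$. Missing items have value zero.

A leaf of a substructure has *rank* $0$. An inner node has the larger rank of its children, plus one if these ranks are equal. A substructure of rank $r$ has at least $2^r$ leaves, so only ranks below $b$ occur. Its nodes of rank $r$ form a path from the root, its *spine*. If $r>0$, the last node of the spine has two children of rank $r-1$. The other subtrees attached to the spine have rank below $r$.

For $0\le r<b$ and $0\le j<b$, define

$$\begin{aligned}
A(v,r+1)&=\bigoplus_{r'\le r}F(v,r',b),\qquad A(v,0)=0,\\
F(v,0,0)&=\bigoplus_{\sigma\text{ nullary}}c_{v,\sigma},\\
F(v,r,0)&=\bigoplus_{\sigma\text{ binary}}c_{v,\sigma}\,F(v(\sigma,0),r-1,b)\otimes F(v(\sigma,1),r-1,b)\quad(r>0),\\
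P(v(\sigma,i),r,0)&=c_{v,\sigma}\,A(v(\sigma,1-i),r),\\
P(w,r,j+1)&=P(w^-,r,j)\otimes P(w,r,j),\\
F(v,r,j+1)&=F(v,r,j)\oplus\bigoplus_wP(w,r,j)\otimes F(w,r,j).
\end{aligned}$$

In the fifth line, $w$ has at least $2^{j+1}$ letters, and $w^-$ omits the last $2^j$. In the sixth, $w$ ranges over the extensions of $v$ by $2^j$ letters.

By induction, these vectors have the following meanings, under identifications of coordinates that do not depend on $x$:

- $A(v,r)$ is the restriction of $\phi_v$ to ranks below $r$.
- $F(v,r,j)$ is its restriction to rank $r$ and spines with fewer than $2^j$ edges.
- $P(w,r,j)$ lists the weights of the ways to attach subtrees of rank below $r$ along the last $2^j$ steps of $w$.

For the sixth line, cut a longer spine after exactly $2^j$ edges. It follows that $A(\varnothing,b)=\phi(x)$.

Take the formal symbols above as types and their summands as labels, filling missing factors with the trivial type. Give $A(\cdot,r)$ level $r(b+2)+1$, and give $F(\cdot,r,j)$ and $P(\cdot,r,j)$ level $r(b+2)+2+j$. Then $L=(b+1)^2$.

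To check disjointness, work in the tree of all addresses. Locate $A(v,\cdot)$ and $F(v,\cdot,\cdot)$ at the vertex $v$, and let their region be the subtree rooted at $v$. Locate $P(w,r,j)$ at the edge entering $w$. Its region consists of the last $2^j$ edges leading to $w$, together with the subtree at $u(\sigma,1-i)$ for each such edge from $u$ to $u(\sigma,i)$. Every type lies in its region, and that region contains the regions of its children. The two factors of each product above have disjoint regions.

Only addresses present in $x$ give nonzero gates. Each triple $(w,r,j)$ supplies one summand in the sixth line, so the size is $O(s(x)b^2)$. Compute norms from the bottom up, delete zero gates and normalize the others. □

### 2.2 From Shallow Circuits to Padded Distributed Structures

Fix a scheme, a bound $T\ge2$ on circuit size and $0<\varepsilon\le1/100$. With $C$ sufficiently large, set

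$$q=\lceil\log_2(TL/\varepsilon)\rceil,\quad m=\lceil CL^2q\rceil,\quad\Lambda=768m^3,\quad\beta=\frac{\varepsilon}{2L\Lambda q},\quad\rho=\frac\beta5,$$

$$d_0=\lceil C\beta^{-2}(L+q)\rceil,\qquad B=\big\lceil(2000q^5L/\varepsilon^2)^2\big\rceil,\qquad d_1=Bd_0.$$

A *pair* always means two gates of the same type, possibly equal.

#### 2.2.1 Sparse Tags for Similar Gates

**Lemma 3** *There is a randomized bottom-up rule that assigns to each nontrivial gate a nonnegative unit vector $\chi_g$ with at most $m+1$ nonzero entries. With probability at least $1-\varepsilon$, the numbers $k=k(g,g')$ and $\kappa=\langle\chi_g,\chi_{g'}\rangle$ satisfy, for every pair,*

$$1-\kappa\le\Lambda(1-k),\qquad\text{and}\qquad\kappa=0\ \text{ if }k\le3/4. \tag{3}$$

**Proof:** We first compute pilot vectors. Draw an independent sign matrix $H_\tau$ with $m$ rows for each nontrivial type $\tau$. Put $\tilde\psi=1$ at the trivial gate. For $g$ of type $\tau$, let $\tilde\psi_g$ be the normalization of

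$$H_\tau\Big(\bigoplus_\alpha a_{g,\alpha}\,\tilde\psi_{g_{\alpha0}}\otimes\tilde\psi_{g_{\alpha1}}\Big),$$

or a fixed unit vector if this vector is zero.

Let $\eta=1/(9L)$. Apply (B1) conditionally on lower levels and take a union bound. With probability at least $1-\varepsilon$, each $H_\tau$ preserves squared norms within a factor $1\pm\eta$ on the span of the inputs of every pair of type $\tau$. We claim that, on this event, $\tilde k=\langle\tilde\psi_g,\tilde\psi_{g'}\rangle$ satisfies

$$|\tilde k-k|\le(e^{3\eta j}-1)(1-k)\quad\text{at level }j. \tag{4}$$

**Basic step** At level $0$, both sides vanish.

**Induction step** Let $u=e^{3\eta(j-1)}-1\le1$. For the two child pairs of a common label,

$$|\tilde k_0\tilde k_1-k_0k_1|\le u\big[(1-k_0)k_1+k_0(1-k_1)+(1-k_0)(1-k_1)\big]=u(1-k_0k_1).$$

By (2), the dot product of the two inputs is within $u(1-k)$ of $k$. A linear map on a plane changes angles by at most its condition number, in either direction. Since $\sin(t/2)$ is increasing and concave on $[0,\pi]$, the map $H_\tau$ changes one minus the cosine by a factor of at most $(1+\eta)/(1-\eta)\le e^{3\eta}$. This proves (4).

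Since $e^{1/3}-1<1/2$, we obtain

$$1-k\le\|\tilde\psi_g-\tilde\psi_{g'}\|^2\le3(1-k). \tag{5}$$

For $v\in\mathbb R^m$, let $f(v)$ be the distribution on $\mathbb Z^m$ of $\lfloor v+t(1,\dots,1)\rfloor$, with $t$ uniform in $[0,1)$. Its entries are the barycentric coordinates of $v$ in the triangulation of Kuhn (1960). At most $m+1$ of them are nonzero, so $\|f(v)\|\ge(m+1)^{-1/2}$. Using the same $t$ for two points gives $\|f(v)-f(v')\|_1\le2\|v-v'\|_1$. The supports of $f(v)$ and $f(v')$ are disjoint when $\|v-v'\|_\infty\ge2$.

Let $\chi_g$ be the normalization of $f(4\sqrt m\,\tilde\psi_g)$. If $k\le3/4$, the lower bound in (5) gives disjoint supports. In general,

$$\|\chi_g-\chi_{g'}\|\le16m\sqrt{m+1}\,\|\tilde\psi_g-\tilde\psi_{g'}\|.$$

The upper bound in (5) now gives $1-\kappa\le384m^2(m+1)(1-k)\le\Lambda(1-k)$. □

#### 2.2.2 A Composition Function Preserving Unit Norm

**Definition 3 (Padded composition)** *Draw a further independent sign matrix $G_\tau$ with $d_1$ rows for each nontrivial type. Put $z=1$ at the trivial gate. For $g$ of type $\tau$, set*

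$$\xi_g=\bigoplus_\alpha a_{g,\alpha}\,z_{g_{\alpha0}}\otimes z_{g_{\alpha1}},\qquad p_g=1-(1-\beta)\|G_\tau\xi_g\|^2,$$

$$z_g=\sqrt{1-\beta}\,G_\tau\xi_g\ \oplus\ \sqrt{p_g}\,\chi_g.$$

*If $p_g<0$, we say that $g$ overflows and set $z_g=0\oplus\chi_g$ instead.*

Every $\xi_g$ and $z_g$ is a unit vector, and $z_g$ has at most $d_1+m+1$ nonzero entries. Moreover, $z_g$ depends only on the matrices and on the circuit below $g$. Circuits encoded separately can therefore be analyzed together.

Fix gates of one type and weights $w_g\ge0$ with $\|\sum w_g\psi_g\|=1$. Since $k\ge0$,

$$\Big(\sum w_g\Big)^2\le T\sum w_g^2\le T. \tag{6}$$

In Lemmas 4–6 the tags are fixed and satisfy (3).

For $1\le j\le L$, $\theta\in[0,1]$ and $d'\ge d_0$, the *hybrid* $(j,\theta,d')$ modifies Definition 3 as follows:

- Below level $j$, nothing changes.
- At level $j$, the matrix $G_\tau$ has $d'$ rows, and $G_\tau\xi$ is replaced by $\sqrt{1-\theta}\,\xi\oplus\sqrt\theta\,G_\tau\xi$.
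- Above level $j$, the matrix $G_\tau$ is replaced by the identity.

Let $Q(j,\theta,d')$ be the value of $\|\sum w_gz_g\|^2$ in this hybrid. Write $Q_j=Q(j,1,d_1)$, and let $Q_0$ be the value with identities everywhere. Then $Q(j,0,d')=Q_{j-1}$, and $Q_L$ is the value in Definition 3.

Let $M_\tau(u,v)=\langle G_\tau u,G_\tau v\rangle-\langle u,v\rangle$. Consider a pair with inputs $\xi,\xi'$, and put $Y=\langle\xi,\xi'\rangle$. If neither gate overflows, their outputs have dot product

$$k_\theta=(1-\beta)\big(Y+\theta M_\tau(\xi,\xi')\big)+\kappa\sqrt p\sqrt{p'}, \tag{7}$$

where $p=\beta-(1-\beta)\theta M_\tau(\xi,\xi)$ and $p'$ is defined likewise. The formula holds below level $j$ with $\theta=1$, and above it with $\theta=0$.

We first show that the tags barely change the kernel. Let $k^*(g,g')$ be the dot product obtained with identities everywhere.

**Lemma 4** *We have $|Q_0-1|\le3\varepsilon$.*

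**Proof:** We claim that $k^{1+j\beta\Lambda}\le k^*\le k^{1-2j\beta}$ for every pair at level $j$.

**Basic step** At level $0$, all three terms equal one.

**Induction step** Put $u=1+(j-1)\beta\Lambda$ and $v=1-2(j-1)\beta\in(0,1]$. Complete the weights $\pi_\alpha$ to a probability distribution by adding an atom with value zero. Jensen's inequality and (2) give $k^u\le Y\le k^v$. Since $k^*=(1-\beta)Y+\beta\kappa$ and $\beta\Lambda\le1$,

$$k^*\ge k^u\big(1-\beta\Lambda(1-k)\big)\ge k^{u+\beta\Lambda}.$$

If $k\le3/4$, then $\kappa=0$ and $k^*\le k^v$. Otherwise,

$$k^*\le k^v+\beta(1-k)\le k^v\big(1+2\beta(1-k)\big)\le k^{v-2\beta}.$$

This proves the claim.

Hence $k^{1+\gamma}\le k^*\le k^{1-\gamma}$ with $\gamma=\varepsilon/(2q)$, and $(T/\varepsilon)^\gamma\le e^{\varepsilon/2}$. If $k\ge\varepsilon/T$, then $|k^*-k|\le\varepsilon k$. If not, both numbers lie in $[0,2\varepsilon/T]$. Sum these bounds with weights $w_gw_{g'}$ and use (6). □

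**Lemma 5** *Every hybrid satisfies $\mathbb EQ(j,\theta,d')\le3$.*

**Proof:** Fix a pair and condition on all lower levels. Define

$$Y_-=(1-\beta)\big(Y+\theta M_\tau(\xi,\xi')\big),\qquad Y_+=Y_-+\kappa(p+p')/2.$$

Without overflow, $Y_-\le\langle z_g,z_{g'}\rangle\le Y_+$. The conditional means of $Y_-$ and $Y_+$ are $(1-\beta)Y$ and $(1-\beta)Y+\beta\kappa$. By (B1), their second moments are bounded by a constant, and overflow has probability at most $6e^{-c\beta^2d_0}$. The Cauchy–Schwarz inequality and the choice of $d_0$ therefore give, with $\zeta=2^{-L}/T$,

$$(1-\beta)Y-\zeta\le\mathbb E\big[\langle z_g,z_{g'}\rangle\mid\text{lower levels}\big]\le(1-\beta)Y+\beta\kappa+\zeta. \tag{8}$$

We claim that $|\mathbb E\langle z_g,z_{g'}\rangle|\le k^*(g,g')+(2^i-1)\zeta$ at level $i$.

**Basic step** At level $0$, both sides equal one.

**Induction step** The two children of a label depend on disjoint sets of matrices. Thus $\mathbb EY=\sum_\alpha\pi_\alpha\mu_{\alpha0}\mu_{\alpha1}$, where $\mu_{\alpha0},\mu_{\alpha1}$ are the expected dot products of the child pairs. These expectations and the values of $k^*$ have modulus at most one, so

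$$|\mu_{\alpha0}\mu_{\alpha1}|\le k^*_{\alpha0}k^*_{\alpha1}+2(2^{i-1}-1)\zeta.$$

The claim follows from (8).

By (6) and Lemma 4, $\mathbb EQ(j,\theta,d')\le Q_0+1\le3$. □

#### 2.2.3 From an Expectation Bound to Concentration

Lemma 5 does not by itself give concentration. Small errors on individual pairs could add up over the $T^2$ pairs. We control them by treating $\theta$ as a complex variable.

Fix a level $j$, and let $\mathcal F$ denote the matrices of lower levels. They determine the inputs $\xi_g$ at level $j$. For a family $M=(M_\tau)$ of real symmetric forms at this level, let $\|M\|$ be the largest operator norm of $M_\tau$ on $\operatorname{span}(\xi_g,\xi_{g'})$, over all pairs.

Define $\Phi(\theta M)$ in three steps. Use (7) for the pairs at level $j$. Propagate these values upward by the rule $(1-\beta)Y+\beta\kappa$, where $Y$ is computed from the child pairs as in (2). Finally, sum with weights $w_gw_{g'}$.

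Given $\mathcal F$, the function $\Phi$ depends on finitely many entries of $M$ and is analytic near zero. Let $\Phi_\ell$ be its homogeneous Taylor polynomial of degree $\ell$. Then $\Phi_0=Q_{j-1}$.

**Lemma 6** *The function $\theta\mapsto\Phi(\theta M)$ is analytic and bounded in modulus by $T$ on the complex disc $|\theta|\|M\|\le\rho$. Consequently, for every $M$,*

$$|\Phi_\ell(M)|\le T(\|M\|/\rho)^\ell. \tag{9}$$

**Proof:** On this disc, $p$ and $p'$ have real part at least $\beta/2$. Their principal square roots are analytic and satisfy $|\sqrt p+\sqrt{p'}|^2\ge2\beta$. From (7),

$$k_\theta-k_0=\frac{(1-\beta)\theta}{2}\Big[(1-\kappa)\big(M_\tau(\xi,\xi)+M_\tau(\xi',\xi')\big)-M_\tau(\xi-\xi',\xi-\xi')\Big]-\frac\kappa2\big(\sqrt p-\sqrt{p'}\big)^2.$$

The first term has modulus at most $\rho(1-\kappa)+\rho(1-Y)$. Also,

$$|p-p'|^2\le\rho^2\|\xi-\xi'\|^2\|\xi+\xi'\|^2\le8\rho^2(1-Y),$$

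so the second term has modulus at most $2\rho^2(1-Y)/\beta\le\rho(1-Y)$. Therefore

$$|k_\theta-k_0|\le2\rho(1-Y)+\rho(1-\kappa).$$

If $k_0\ge0$, the right side is at most $(1-\beta)(1-Y)+\beta(1-\kappa)=1-k_0$. If $k_0<0$, then $|k_0|\le1-\beta$ and the right side is at most $5\rho=\beta$. In both cases $|k_\theta|\le1$.

The propagation rule preserves the bound one, because $\sum\pi_\alpha\le1$. Now (6) gives the bound $T$, and Cauchy's estimate gives (9). □

The bound $|k_\theta|\le1$ is where exact padding matters. It survives products of any number of factors, so the width need not grow with that number.

**Lemma 7** *For any gates of one type in a circuit of size at most $T$, and any weights $w_g\ge0$, Definition 3 satisfies*

$$\Big|\,\big\|\textstyle\sum w_gz_g\big\|^2-\big\|\sum w_g\psi_g\big\|^2\Big|\le5\varepsilon\,\big\|\sum w_g\psi_g\big\|^2$$

*with probability at least $1-3\varepsilon$.*

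**Proof:** Normalize the weights as above and condition on tags satisfying (3). Fix a level $j$. Let $M=M^{(d')}$ come from sign matrices with $d'\ge d_0$ rows. By (B1) and the choice of $d_0$,

$$\mathbb E(2\|M\|/\rho)^q\le T^216^{-q}\le\varepsilon/(TL). \tag{10}$$

Hence the event $\mathcal E=\{\|M\|\le\rho/2\}$ fails with probability at most $\varepsilon/L$.

*Step 1: first moments of the coefficients.* On $\mathcal E$ there is no overflow at level $j$, so $\Phi(\theta M)=Q(j,\theta,d')\ge0$ for $\theta\in[0,1]$. By (9), the polynomial $\Pi(\theta)=\sum_{\ell\le q}\theta^\ell\Phi_\ell(M)$ differs from this function by at most $T2^{-q}\le\varepsilon/L$. Lemma 5 gives

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int_0^1|\Pi(\theta)|\,d\theta\Big]\le4.$$

By (B2), $\mathbb E[\mathbf 1_{\mathcal E}|\Phi_\ell(M)|]\le32q^2(2q^2)^\ell$. Outside $\mathcal E$, (9) gives $|\Phi_\ell(M)|\le T(2\|M\|/\rho)^q$ for $\ell\le q$. By (10), this contributes at most one to the expectation. Thus

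$$\mathbb E|\Phi_\ell(M)|\le(66q^4)^\ell\qquad(1\le\ell\le q).$$

*Step 2: conditional second moments.* Put

$$U_\ell(d')=\mathbb E\big[\Phi_\ell(M^{(d')})^2\mid\mathcal F\big]^{1/2}.$$

Given $\mathcal F$, the variable $\Phi_\ell(M)$ is a polynomial of degree at most $2\ell$ in independent signs. Apply (B3) conditionally and then average. Since $66e^2<500$,

$$\mathbb EU_\ell(d')\le(500q^4)^\ell\qquad\text{for every }d'\ge d_0. \tag{11}$$

*Step 3: extrapolation in the number of rows.* Keep $\mathcal F$ fixed. The family $d'M^{(d')}$ is a sum of $d'$ independent, identically distributed, centered terms, one for each row index. The polynomial $\Phi_\ell^2$ is the diagonal of a $2\ell$-linear form.

Expand $V(d')=(d')^{2\ell}U_\ell(d')^2$ by multilinearity, and group the terms by the partition of the $2\ell$ positions into equal row indices. A partition with a singleton contributes zero. Any other partition has $r\le\ell$ blocks and contributes a fixed multiple of $d'(d'-1)\cdots(d'-r+1)$. So $V$ is a polynomial of degree at most $\ell$, with $V(0)=0$.

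Interpolate $V$ at $0,d_0,\dots,\ell d_0$. Since $B\ge\ell$, each Lagrange basis polynomial has modulus at most $B^\ell$ at $Bd_0$. Hence $V(Bd_0)\le B^\ell\sum_{i=1}^\ell V(id_0)$. Taking square roots gives

$$U_\ell(d_1)\le B^{-\ell/2}\sum_{i=1}^\ell i^\ell\,U_\ell(id_0).$$

With (11) and $\ell\le2^\ell$, we obtain

$$\mathbb E|\Phi_\ell(M^{(d_1)})|\le\mathbb EU_\ell(d_1)\le\Big(\frac{1000q^5}{\sqrt B}\Big)^\ell\le\Big(\frac{\varepsilon^2}{2L}\Big)^\ell. \tag{12}$$

*Step 4: summing over levels.* Take $d'=d_1$. On $\mathcal E$,

$$|Q_j-Q_{j-1}|\le\sum_{\ell=1}^q|\Phi_\ell(M)|+\varepsilon/L.$$

By (12), the sums on the right, added over all levels, have expectation at most $\varepsilon^2$. Their total exceeds $\varepsilon$ with probability at most $\varepsilon$. The events $\mathcal E$ hold at all levels with probability at least $1-\varepsilon$. Thus $|Q_L-Q_0|\le2\varepsilon$ with probability at least $1-2\varepsilon$. Lemmas 3 and 4 complete the proof. □

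#### 2.2.4 Padded Distributed Structures for Convolution Kernels

We can now prove the main result.

**Theorem 1** *Let $K$ be a convolution kernel on discrete sets, let $S\ge2$, and let $0<\varepsilon,\delta<1/2$. There is a random map $D$ into $\mathbb R^d$, chosen independently of the data, with*

$$d=O\big(\varepsilon^{-2}\log(1/\delta)\big),$$

*such that any objects $x,y$ of size at most $S$ satisfy*

$$\mathbb P\Big(|\langle D(x),D(y)\rangle-K(x,y)|\le\varepsilon\,\nu(x)\nu(y)\Big)\ge1-\delta.$$

*The vector $D(x)$ is computed from $x$ alone in time*

$$s(x)\cdot\big(\varepsilon^{-1}\log(S/\delta)\big)^{O(1)}.$$

*The scale $\nu(x)\nu(y)$ never exceeds $\|\phi(x)\|_1\|\phi(y)\|_1$. It equals $\sqrt{K(x,x)K(y,y)}$ whenever the nonterminal parts of $x$ and $y$ are deterministic.*

**Proof:** It suffices to obtain error $O(\varepsilon)\nu(x)\nu(y)$ for $\varepsilon\le1/100$. Objects with zero feature vector are mapped to zero.

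*One run.* Apply Lemma 1 with $J=\lceil\varepsilon^{-3}\rceil$, using random choices attached to the object and independent of all matrices. Apply Lemma 2 to each sampled object. This expresses the sampled vector as $X(x)=\sum w_g\psi_g$ with $w_g\ge0$. The circuits of two objects together have size at most $T=O(JS\log^2S)$. Output $Z(x)=\sum w_gz_g$.

By Markov's inequality, $\|X(x)-\phi(x)\|\le\varepsilon\nu(x)$ except with probability $\varepsilon$, and likewise for $y$. Condition on the samples. Apply Lemma 7 to $X(x)/\|X(x)\|$, to $X(y)/\|X(y)\|$ and to their sum. When all three estimates hold, polarization gives

$$|\langle Z(x),Z(y)\rangle-\langle X(x),X(y)\rangle|\le15\varepsilon\|X(x)\|\|X(y)\|.$$

Thus, with probability at least $1-11\varepsilon$, the run is *good*, meaning that

$$|\langle Z(x),Z(y)\rangle-K(x,y)|\le18\varepsilon\nu(x)\nu(y),\qquad\big|\|Z(x)\|-\|\phi(x)\|\big|\le7\varepsilon\nu(x),$$

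and that the second bound also holds for $y$.

*Amplification.* Perform $I=\lceil\varepsilon^{-1}\ln(2/\delta)\rceil$ independent runs. By Chernoff's bound, fewer than $22\varepsilon I$ are bad, except with probability $e^{-11\varepsilon I/3}\le\delta/2$.

For each object, compute the median of the $I$ norms and shorten every longer vector to that length. Most runs are good, so the median for $x$ is within $7\varepsilon\nu(x)$ of $\|\phi(x)\|$. A good vector therefore moves by at most $14\varepsilon\nu(x)$, and every resulting vector has norm at most $2\nu(x)$. The same holds for $y$.

Concatenate the vectors and divide by $\sqrt I$. The good runs and the bad runs each contribute $O(\varepsilon)\nu(x)\nu(y)$ to the error of the dot product.

*Final projection.* Obtain $D(x)$ by applying an independent sign matrix with $d=\lceil C\varepsilon^{-2}\ln(2/\delta)\rceil$ rows. By (B1), this adds at most $4\varepsilon\nu(x)\nu(y)$ to the error, except with probability $\delta/2$.

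*Time.* Each run has $O(Js(x)\log^2S)$ gates and coefficients. Each costs a polynomial in $m$ and $d_1$, including the computation of the tags. The concatenated vector has $O(I(d_1+Js(x)m))$ nonzero entries. All of $I,J,m,d_1,d$ are polynomial in $\varepsilon^{-1}\log(S/\delta)$.

The statements about $\nu$ are in Lemma 1. □

## 3. Reformulating Tree Kernels as Padded Distributed Structures

### 3.1 Padded Tree Kernels

The kernel of Collins and Duffy (2001) with decay $\lambda>0$ is $K(t,t')=\sum_{u\in t,\,v\in t'}\Delta(u,v)$. If $u$ and $v$ are inner nodes with the same production and with children $u_i,v_i$, then

$$\Delta(u,v)=\lambda\prod_i\big(1+\Delta(u_i,v_i)\big).$$

Otherwise $\Delta(u,v)=0$. We measure height by the number of nodes on a longest downward path.

**Corollary 1** *For every $\lambda>0$, trees with at most $n$ nodes can be encoded separately in dimension $O(\varepsilon^{-2}\log(1/\delta))$ so that each pair satisfies*

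$$|\langle D(t),D(t')\rangle-K(t,t')|\le\varepsilon\sqrt{K(t,t)K(t',t')}$$

*with probability at least $1-\delta$. A tree of height $h$ is encoded in time $\tilde O(nh)$. The bound does not depend on $\lambda$, the branching factor or the alphabet.*

**Proof:** Associate an object $[v]$ with each node. It has a decomposition "stop" of weight one. If $v$ is an inner node, $[v]$ also has an expansion of weight $\sqrt\lambda$. The signature of the expansion is the production of $v$, and its parts are the objects $[v_i]$. These objects are deterministic.

Let the decompositions of $t$ be the expansions of all its inner nodes. The resulting convolution kernel is $K$. Each node occurs once for each of its ancestors, so $s(t)=O(nh)$. Apply Theorem 1. □

The same proof allows a different nonnegative weight for each production. This covers the weighting used by Zanzotto and Dell'Arciprete.

### 3.2 Tall Trees

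A small random perturbation of the decay improves the dependence on height, for every tree.

**Corollary 2** *The encoding can be modified so that the accuracy in Corollary 1 still holds for every $\lambda$, with the following additional property. If $\ln\lambda$ is uniform on an interval of length $\mu>0$, the expected time for any fixed tree is $\tilde O\big(n+n\sqrt{h/\mu}\big)$. For fixed $\mu$, this is $\tilde O(n^{3/2})$.*

**Proof:** Write $\Delta_u=\Delta(u,u)$ and $\Delta_*=\max_u\Delta_u\le K(t,t)$. For an inner node $v$ in the subtree of $u$, let $W(u,v)$ be the sum of $\lambda^{|a|}$ over the fragments $a$ rooted at $u$ that expand $v$. Here $|a|$ counts productions. Then $W(u,u)=\Delta_u$, and for an inner child $v'$ of $v$,

$$W(u,v')=W(u,v)\,\frac{\Delta_{v'}}{1+\Delta_{v'}}.$$

Put $\eta=\varepsilon^2/n^3$. In the summand rooted at $u$, keep the expansion of $v$ only if $W(u,v)\ge\eta\Delta_*$. A downward search builds the pruned object in time linear in its size plus $n$, and its parts remain deterministic.

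Each summand loses a vector of squared norm at most $n\eta\Delta_*$. The feature vector therefore changes by at most $n\sqrt{n\eta\Delta_*}\le\varepsilon\|\phi(t)\|$, and its norm does not increase. Theorem 1, applied to the pruned objects, gives normalized error $3\varepsilon$. Rescale $\varepsilon$.

Let $n_v$ count the roots $u$ for which $v$ is kept. Consider two ancestors $u,w$ of $v$, allowing $w=v$, with $u$ above $w$ at distance $i$. The ratio $W(u,v)/W(w,v)$ is a polynomial in $\lambda$ with nonnegative coefficients, divisible by $\lambda^i$. Its logarithm thus has derivative at least $i$ with respect to $\ln\lambda$.

If $v$ is kept for both roots, this ratio lies in $[\eta,1/\eta]$. That has probability at most $2\ln(1/\eta)/(\mu i)$. Summing over pairs,

$$\mathbb E[n_v(n_v-1)]\le4h(1+\ln h)\ln(1/\eta)/\mu.$$

Hence $\mathbb En_v=\tilde O(1+\sqrt{h/\mu})$. The pruned object has size $O(1+\sum_vn_v\deg v)$, which proves the claim. □

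## 4. Computational Complexity of the Padded Distributed Structures

Table 1 compares the methods on trees with $n$ nodes and height $h$, for fixed accuracy and confidence. The guarantees for recursive linear sketches are published for tensor products and tensor networks. Their row records what the required width would cost here.

| Method | Error scale | Time |
|---|---|---|
| Exact recursion | none | $O(n^2)$ per pair |
| Distributed trees in dimension $d$ | $\lVert\phi(t)\rVert_1\lVert\phi(t')\rVert_1$, with the failure bound in (1) | $O(nd\log d)$ per tree |
| Recursive linear sketches | Euclidean norms | at least $n^2$ per tree |
| Corollary 1 | $\sqrt{K(t,t)K(t',t')}$ | $\tilde O(nh)$ per tree |
| Corollary 2, perturbed $\lambda$ | $\sqrt{K(t,t)K(t',t')}$ | $\tilde O(n\sqrt h)$ expected per tree |

*Table 1: Approximating the tree kernel.*

For a training set of $n_0$ trees, a union bound shows that dimension $O(\varepsilon^{-2}\log(n_0/\delta))$ preserves every entry of the normalized Gram matrix within $\varepsilon$.

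One cannot expect to replace the normalized error by $\varepsilon K(t,t')$, even at constant height. The Orthogonal Vectors hypothesis concerns two sets of $n_0$ vectors in $\{0,1\}^r$. It states that, for every $c>0$, no randomized algorithm decides in time $n_0^{2-c}r^{O(1)}$ whether a vector of the first set is orthogonal to a vector of the second. The following reduction is of the standard kind used for kernels by Backurs et al. (2017).

**Proposition 1** *Fix $\lambda>0$ and $c>0$. Under this hypothesis, $K(t,t')$ cannot be approximated within a factor of two in time $O(n^{2-c})$, even for trees of height four.*

**Proof:** Use leaf labels $\mathtt a,\mathtt b,\mathtt c$. Encode the bits of the first set by $0\mapsto\mathtt{ab}$ and $1\mapsto\mathtt{ba}$. Encode those of the second by $0\mapsto\mathtt{aa}$ and $1\mapsto\mathtt{ac}$. Two such codes agree in exactly one position, unless both bits are one, in which case they agree nowhere.

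Repeat each code $j$ times. Represent a vector by a node $\mathtt V$ with $2rj$ children $\mathtt X$, each above one letter. Put each set under its own root, with distinct root labels.

Vectors $u,v$ contribute $\lambda(1+\lambda)^{j(r-\langle u,v\rangle)}$, and the $\mathtt X$ nodes contribute at most $\lambda(2rjn_0)^2$ in total. Choose $j=O_\lambda(\log(2rn_0))$ with $(1+\lambda)^j>8(2rjn_0)^2$. If an orthogonal pair exists, the kernel is at least $\lambda(1+\lambda)^{jr}$. Otherwise it is less than a quarter of this value. The trees have $O(n_0rj)$ nodes. □

## 5. Discussion and Conclusions

Theorem 1 removes the factor $|S(x)||S(y)|$ from (1), reduces its error scale and relies on no experimentally tested property. It does so with a new composition function. We make no claim about shuffled circular convolution itself.

The closest earlier work falls into two families. The *first* consists of linear tensor sketches, beginning with Pham and Pagh (2013). The recursive use of independent projections in Definition 3 is due to Ahle et al. (2020), who obtain width $O(k/\varepsilon^2)$ for $k$ factors at constant confidence. Heddes et al. (2026) and Cazeaux et al. (2026) obtain linear dependence on $k$ for acyclic networks and tensor trains. Camaño et al. (2026) show that linear dependence is needed for random Gaussian matrix product states. Those sketches apply to arbitrary signed tensors. Our polylogarithmic width relies on nonlinearity, nonnegative weights and deterministic parts.

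The *second* family consists of random features for compositional kernels (Daniely et al., 2017). These start from bounded features of base kernels on a fixed skeleton. They do not provide the normalized guarantee for a sum over all nodes of an input tree, which is the role of Lemma 7.

Several ingredients have their own precedents. Completing a vector to unit norm with an extra coordinate is standard in inner product search (Neyshabur & Srebro, 2015); here the added direction depends on the gate. Reducing circuits to depth $O(\log^2)$ goes back to Valiant et al. (1983); Lemma 2 also keeps the size nearly linear and the layout independent of the object. Using Markov's polynomial inequality to turn a crude bound into a sharp dependence on dimension is inspired by the polynomial method of Chen et al. (2024).

Three limits remain.

1. The polylogarithmic factors are too large for practical use.
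2. The time depends on the unfolded recursion, because Lemma 5 needs independent matrices at different addresses. For very tall trees and a worst-case $\lambda$, our bound is still $\tilde O(n^2)$.
3. Sequence and partial tree kernels are ambiguous throughout. Theorem 1 applies to them, but $\nu$ may greatly exceed the Euclidean norm, and unfolding may cost exponentially more than dynamic programming. We claim no speedup for those kernels.

## Appendix A. A Map of the Symbols

| Symbol | Use |
|---|---|
| $\phi(x)$, $s(x)$, $\nu(x)$ | feature vector, unfolded size, error scale |
| $\tau$, $g$, $\alpha$ | type, gate, label |
| $L$, $T$ | top level of the scheme, bound on circuit size |
| $\psi_g$, $\chi_g$, $z_g$ | exact value, tag and padded vector of a gate |
| $k$, $\kappa$, $k^*$ | dot products of exact values, of tags and of unprojected padded vectors |
| $\xi_g$, $M_\tau$ | input of a gate, error form of its projection |
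| $\beta$ | nominal squared length of the padding |
| $m$, $d_1$, $d$ | pilot, working and output dimensions |

## Appendix B. Standard Inequalities

**(B1) Random projections.** Let $G$ be a sign matrix with $d'$ rows. Fix a space of dimension at most two spanned by finitely supported vectors. Let $E$ be the operator norm of the form $\langle Gu,Gv\rangle-\langle u,v\rangle$ on this space. Then, for $\eta>0$ and $1\le q\le d'$,

$$\mathbb P(E>\eta)\le6e^{-cd'\min(\eta,\eta^2)},\qquad(\mathbb EE^q)^{1/q}\le C\sqrt{q/d'}.$$

The first bound is Bernstein's inequality (Vershynin, 2018, Section 2.8), applied to two orthonormal vectors and their normalized sum. The second follows by integration.

**(B2) Polynomial coefficients.** If $\Pi(\theta)=\sum_{\ell\le q}c_\ell\theta^\ell$ is real and $q\ge1$, then

$$|c_\ell|\le8q^2(2q^2)^\ell\int_0^1|\Pi(\theta)|\,d\theta.$$

Indeed, Markov's polynomial inequality gives $\max|\Pi'|\le2q^2\max|\Pi|$ on $[0,1]$ (Borwein & Erdélyi, 1995, Section 5.1). Iteration gives $|c_\ell|\le(2q^2)^\ell\max|\Pi|$. The same inequality shows that $|\Pi|$ is at least half its maximum on an interval of length $1/(4q^2)$.

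**(B3) Hypercontractivity.** A real polynomial $f$ of degree at most $r$ in independent uniform signs satisfies $(\mathbb Ef^2)^{1/2}\le e^r\,\mathbb E|f|$ (O'Donnell, 2014, Theorem 9.22).

## References

Ahle, T. D., Kapralov, M., Knudsen, J. B. T., Pagh, R., Velingker, A., Woodruff, D. P., & Zandieh, A. (2020). Oblivious sketching of high-degree polynomial kernels. In *SODA*.

Backurs, A., Indyk, P., & Schmidt, L. (2017). On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. In *NIPS*.

Borwein, P., & Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Camaño, C., Epperly, E. N., Meyer, R. A., & Tropp, J. A. (2026). Linear algebra at exponential scale via tensor network dimension reduction. arXiv:2606.15350.

Cazeaux, P., Dupuy, M.-S., & Figueroa Justiniano, R. (2026). Linear-scaling tensor train sketching. arXiv:2603.11009.

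Chen, C.-F., Garza-Vargas, J., Tropp, J. A., & van Handel, R. (2024). A new approach to strong convergence. arXiv:2405.16026.

Collins, M., & Duffy, N. (2001). Convolution kernels for natural language. In *NIPS*.

Croce, D., Filice, S., Castellucci, G., & Basili, R. (2017). Deep learning in semantic kernel spaces. In *ACL*.

Daniely, A., Frostig, R., Gupta, V., & Singer, Y. (2017). Random features for compositional kernels. arXiv:1703.07872.

Esparza, J., Luttenberger, M., & Schlund, M. (2014). A brief history of Strahler numbers. In *LATA*.

Haussler, D. (1999). Convolution kernels on discrete structures. Tech. rep., University of California at Santa Cruz.

Heddes, M., Nunes, I., Givargis, T., & Nicolau, A. (2026). Approximating tensor network contraction with sketches. arXiv:2603.07387.

Kuhn, H. W. (1960). Some combinatorial lemmas in topology. *IBM Journal of Research and Development*, *4*, 518–524.

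Neyshabur, B., & Srebro, N. (2015). On symmetric and asymmetric LSHs for inner product search. In *ICML*.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Pham, N., & Pagh, R. (2013). Fast and scalable polynomial kernels via explicit feature maps. In *KDD*.

Valiant, L. G., Skyum, S., Berkowitz, S., & Rackoff, C. (1983). Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*, *12*, 641–644.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zanzotto, F. M., & Dell'Arciprete, L. (2012). Distributed tree kernels. In *ICML*.

Zanzotto, F. M., & Dell'Arciprete, L. (n.d.). Distributed convolution kernels on countable sets. Manuscript.
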